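# Learning to Price Homogeneous Data: How Regret Depends on the Number of Buyer Types

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with $N$ homogeneous data points posts a price curve to each of $T$ buyers. Every buyer has one of $m$ known non-decreasing valuation curves, and the seller learns which one only when a purchase occurs. Chen, Huh and Kandasamy obtained regret $\widetilde O(m\sqrt T)$ for stochastic arrivals and $\widetilde O(m^{3/2}\sqrt T)$ for adversarial arrivals. Under the same feedback, and assuming only monotonicity, we improve these bounds to $O(\sqrt T\log^3(mT))$ and $O(m^{1/4}\sqrt T\log(mT))$. Neither depends on $N$. The second bound also holds against adaptive adversaries, for which we prove that the exponent $1/4$ is optimal. For oblivious adversaries we prove a lower bound of $\widetilde\Omega(m^{1/6}\sqrt T)$. Adversarial arrivals are therefore polynomially harder in $m$ than stochastic ones.

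## 1 Introduction

A data marketplace often sells different amounts of one dataset to customers who use it for different tasks. Each combination of task, model and scale of business gives a different valuation curve, so the number of buyer types can be large. We ask how much this variety costs a seller who must learn his prices while selling.

**Model.** We use the model of Chen, Huh and Kandasamy [11]. In each round the seller announces a price for every quantity of data. A buyer of one of $m$ types then picks her favorite quantity, possibly zero. The seller knows the valuation curve of every type, but he does not know which types will arrive. He observes the type of a buyer who purchases, and otherwise sees only that no sale took place.

The algorithms of [11] attain $\sqrt T$ regret with factors of $m$ and $m^{3/2}$. We know of no later improvement for this feedback model, and of no lower bound that grows with $m$.

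### 1.1 Summary of our contributions

| Arrivals | Bound in [11] | Our upper bound | Lower bound |
|---|---|---|---|
| Stochastic | $\widetilde O(m\sqrt T)$ | $O(\sqrt T\log^3(mT))$ | $\Omega(\sqrt T)$ (standard) |
| Oblivious adversary | $\widetilde O(m^{3/2}\sqrt T)$ | $O(m^{1/4}\sqrt T\log(mT))$ | $\Omega(m^{1/6}\sqrt T/\log^{3/2}m)$ |
| Adaptive adversary | – | $O(m^{1/4}\sqrt T\log(mT))$ | $m^{1/4}e^{-O(\sqrt{\log m})}\sqrt T$ |

*Table 1: Worst-case regret. The last two lower bounds hold for large $m$ and all $T\ge m^3$.*

**1. Multiscale discretization.** In §3 we bound the difference in smoothed revenue between two distributions over price curves by relative entropies taken at all price resolutions.

*Key insights.* Revenue is sensitive to a small change in prices only when a buyer is nearly indifferent between two very different payments. In that situation a discount raises revenue. With a suitable random discount, this gain pays for the variance term of the regret analysis, buyer by buyer.

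**2. The stochastic setting.** In §4 we remove the polynomial dependence on $m$.

*Key insights.* A type that purchases with probability about $\rho$ is observed $1/\rho$ times too rarely. However, her behavior depends only on the part of a price curve that lies below a $\rho$-quantile curve. The entropy bound for that part is smaller by a factor of about $\rho$, and the two effects cancel.

**3. The adversarial setting.** In §5 we lower the exponent of $m$ from $3/2$ to $1/4$. In §6 we prove the lower bounds.

*Key insights.* We handle frequent purchasers at multiple scales and rare purchasers one type at a time. The two costs balance at purchase probability about $m^{-1/2}$. For the lower bounds, we build a market in which one monotone curve is optimal for polynomially many successive bandit problems.

### 1.2 Related work

**Dynamic pricing.** Online posted pricing goes back at least to Kleinberg and Leighton [19]. Feedback that arrives only upon purchase was studied for one item in [16, 22], and for price curves in [11], the closest earlier work. Dai, Lin and Slivkins [12] recently obtained $\widetilde O(\sqrt T)$ regret for one item using small menus of lotteries. They use the fact that little probability mass lies between two close near-optimal prices, a single-item relative of our Lemma 3.1(b).

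**Unit-demand pricing.** The offline problem is ordered item pricing [10], and the discretizations in [11] build on Hartline and Koltun [18]. Discounting prices to protect revenue from small perturbations is a classical device, usually attributed to Nisan [4, 9].

**Chaining and information-theoretic methods.** Chaining has been applied to online auctions [8, 17] and to monotone mechanisms for bilateral trade [13, 14]. Multiscale entropies appear in [1, 2, 15]. Our stochastic analysis follows Russo and Van Roy's treatment of Thompson sampling [21], combined with minimax duality as in [5]. Coordinate-wise entropy, and the separate treatment of rare coordinates, come from the semi-bandit literature [3, 6]. Our oblivious lower bound uses moment matching in the manner of [7, 20].

## 2 Problem setting, assumptions, and challenges

Type $i\in[m]$ has a non-decreasing valuation curve $v_i:[N]\to[0,1]$. A price curve is a map $p:[N]\to[0,1]$. We set $v_i(0)=p(0)=0$ and define
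$$u(i,p)=\max_{0\le n\le N}\big(v_i(n)-p(n)\big).$$
The buyer chooses the largest maximizer $n_{i,p}$ and pays $r(i,p)=p(n_{i,p})$. She *purchases* if $n_{i,p}>0$, that is, if $v_i(n)\ge p(n)$ for some $n\ge1$. Replacing $p(n)$ by $\min_{n'\ge n}p(n')$ changes no buyer's choice or payment, so we may assume that price curves are non-decreasing.

### 2.1 Learning to price in online settings

In round $t$ the seller posts $p_t$ and a buyer of type $i_t$ arrives. The seller observes $i_t$ if and only if she purchases. The regret is
$$R_T=\sup_p\ \mathbb E\sum_{t=1}^T\big(r(i_t,p)-r(i_t,p_t)\big).\tag{1}$$

**Stochastic setting.** The types are drawn independently from an unknown distribution $q$. We write $\mathrm{OPT}(q)=\sup_p\sum_iq_i\,r(i,p)$.

**Adversarial setting.** An *oblivious* adversary fixes the sequence of types in advance. An *adaptive* adversary may choose $i_t$ using the curves and types of earlier rounds.

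For stochastic arrivals and oblivious adversaries, (1) is exactly the expected regret of [11]. For adaptive adversaries it is the usual pseudo-regret. Throughout, $m,T\ge2$ and $\Lambda=\ln(mT)$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Challenges.** Revenue is discontinuous in $p$, so chaining does not apply directly. Moreover, the sets of types revealed by different curves are not nested, as they are for a single item. There may be no near-optimal curve that reveals all the relevant types.

## 3 Multiscale discretization of price curves

**Random discounts.** Fix $s\in[1/T,1/2]$, and let $S$ be random with $1/S$ uniform on $[1,1/s]$. For $\sigma\in(0,1]$ define
$$f_\sigma(i,p)=\frac{u(i,(1-\sigma)p)-u(i,p)}{\sigma}.$$
We use four quantities:

- the *smoothed revenue* $f=f_s$;
- the *discount gain* $g=\mathbb E_S f_S-f$;
- the revenue after discounting, $\bar r(i,p)=\mathbb E_S\,r(i,(1-S)p)$;
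- the indicator $\pi(i,p)$ that type $i$ purchases at $(1-s)p$.

For a distribution $w$ over curves we write $f(i,w)=\mathbb E_{p\sim w}f(i,p)$, and likewise for the other quantities.

**Lemma 3.1.** *(a) We have $0\le f\le\pi$, $0\le g\le 1$, and $\bar r\ge f+g-2s\Lambda$.*

*(b) If $\|p-p'\|_\infty\le\delta$, then $D=(f(i,p')-f(i,p))_+$ satisfies $D\le2\delta/s$ and $D^2\le4\delta\,(1+g(i,p)/s)$.*

**The grid.** Let $J=1+\lceil2\log_2T\rceil$ and $\xi=2^{1-J}\le T^{-2}$. Split $[N]$ into the maximal intervals, called *segments*, on which $(\lfloor v_i(n)/\xi\rfloor)_{i\in[m]}$ is constant. There are at most $m/\xi+1$ segments. Let $\overline{\mathcal P}$ be the set of non-decreasing curves that are constant on segments and take values in $\xi\mathbb Z\cap[0,1]$.

**Lemma 3.2.** *For every curve $p$ there is $\bar p\in\overline{\mathcal P}$ with $f(i,\bar p)\ge r(i,p)-4/T$ for all $i$.*

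**Codes.** For $p\in\overline{\mathcal P}$, let $c_p(h)=|\{n\in[N]:p(n)<h\}|$. This takes at most $B=m/\xi+2$ values, and both $J$ and $\ln B$ are $O(\Lambda)$. Given a *cap* $b\in\overline{\mathcal P}$, let $p\wedge b$ be the pointwise minimum, so that $c_{p\wedge b}=\max(c_p,c_b)$. Define
$$Z^b_j(p)=\big(c_{p\wedge b}(k2^{-j})\big)_{0<k<2^j},\qquad 0\le j\le J.$$
The code $Z_0^b$ is constant, and each code determines the preceding ones. If $Z_j^b(p)=Z_j^b(p')$, then $\|p\wedge b-p'\wedge b\|_\infty\le2^{-j}$. In particular, $Z_J^b(p)$ determines $p\wedge b$.

Write $Z_j^b(w)$ for the law of the code under $w$, and put
$$K^b(w',w)=\sum_{j=1}^J2^{-j}\,\mathrm{KL}\big(Z_j^b(w')\,\|\,Z_j^b(w)\big),\qquad \kappa=\frac{24J}{s}.$$
Let $\mathbf 1$ denote the curve equal to $1$ on $[N]$.

**Lemma 3.3.** *Let $w'\ll w$ be distributions on $\overline{\mathcal P}$. Then*
$$f(i,w')-f(i,w)\le\kappa K^b(w',w)+V/3$$
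*holds in each of the following cases:*

*(a) $b=\mathbf 1$ and $V=s+g(i,w)$;*

*(b) $u(i,(1-s)b)=0$ and $V=s+g(i,w)+\pi(i,w)\,g(i,b)$.*

The three lemmas are proved in Appendix A.

## 4 Online learning in the stochastic setting

We first design an algorithm for a known, finitely supported prior on $q$. Let $P^\star$ maximize $\sum_iq_if(i,p)$ over $\overline{\mathcal P}$, with ties broken by a fixed rule. Let $w_t$ be the posterior law of $P^\star$ at the start of round $t$. Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$.

> **Algorithm 1 (Thompson sampling with replay).**
> 1. In round 1, post the zero curve.
> 2. At the start of each epoch $k\ge1$, draw a round $\tau$ uniformly from epoch $k-1$ and set $\nu=w_\tau$.
> 3. In each round $t$ of that epoch, post the zero curve with probability $s$. Otherwise draw $P\sim\frac34w_t+\frac14\nu$ and a fresh $S$, and post $(1-S)P$.

**Theorem 4.1.** *For any valuation curves and any $T$, there is an algorithm with $R_T=O(\sqrt T\log^3(mT))$ for every distribution $q$.*

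*Proof outline.* We apply Lemma 3.3 with quantile curves of $\nu$ as caps. Replaying $\nu$ keeps these caps useful for a whole epoch, so the information terms telescope. This bounds the regret of Algorithm 1 under every prior, and the minimax theorem gives one algorithm for all $q$. The proof is in Appendix B.

## 5 Online learning in the adversarial setting

Set $s=m^{1/4}/\sqrt T$, $\beta=s\Lambda$ and $\gamma=\Lambda^2/\sqrt m$. We may assume $\beta\le1/2$, since otherwise Theorem 5.1 below is trivial. Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(x)=\min\{0,\ln(x/(e\gamma))\}$. Its values lie in $[-e\gamma,0]$. With $H$ denoting Shannon entropy, define
$$\Psi(w)=-\frac\kappa\gamma\sum_{j=1}^J2^{-j}H\big(Z_j^{\mathbf 1}(w)\big)+\frac1\beta\sum_{i=1}^m\phi\big(f(i,w)\big).$$

> **Algorithm 2.** In each round $t$:
> 1. Let $w_t$ maximize $\sum_{\tau<t}\hat f_\tau(w)-\Psi(w)$ over distributions on $\overline{\mathcal P}$.
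> 2. Post the zero curve with probability $\beta$. Otherwise draw $P\sim w_t$ and a fresh $S$, and post $(1-S)P$. Let $\alpha_t(i)$ be the probability that type $i$ purchases under this rule.
> 3. If there is a purchase, set $\hat f_t(\cdot)=f(i_t,\cdot)/\alpha_t(i_t)$. Otherwise set $\hat f_t=0$.

**Theorem 5.1.** *Against every oblivious or adaptive adversary, Algorithm 2 has $R_T=O(m^{1/4}\sqrt T\log(mT))$. A variant has $R_T=O(\sqrt{mT})$.*

The proof is in Appendix C. The variant has no logarithms and also covers stochastic arrivals, so it improves both bounds of [11] even when $m$ is very small.

## 6 Lower bounds

**Theorem 6.1.** *There are absolute constants $c,C,m_0>0$ with the following property. For all $m\ge m_0$ and $T\ge m^3$, each statement below holds for some market with $m$ types and $N\le m$.*

*(a) For every algorithm, some adaptive adversary forces $R_T\ge m^{1/4}e^{-C\sqrt{\ln m}}\sqrt T$.*

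*(b) For every algorithm, some fixed sequence of types forces $R_T\ge c\,m^{1/6}(\ln m)^{-3/2}\sqrt T$.*

*Proof outline.* Time is divided into phases. In each phase, many groups of buyers may carry a small extra profit. Other buyers make it expensive to sell to two groups at once, so the seller observes one group at a time and loses roughly the square root of the phase length. The quantities are arranged so that one monotone curve serves a profitable group in most phases. We fit about $m^{1/2}$ phases into the market for (a), and about $m^{1/3}$ for (b). The proof is in Appendix D.

## 7 Conclusion and discussion

The optimal exponent of $m$ is $0$ for stochastic arrivals and $1/4$ against adaptive adversaries. For oblivious adversaries we have not determined it: it lies between $1/6$ and $1/4$.

**Computational complexity.** Our results concern regret only. Algorithm 2 solves a convex program over a very large simplex, and Theorem 4.1 obtains its algorithm by duality. We claim no improvement in running time over [11].

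## A Omitted details from Section 3

### A.1 Proof of Lemma 3.1

(a) The map $\sigma\mapsto u(i,(1-\sigma)p)$ is convex, non-decreasing and 1-Lipschitz. Hence $f_\sigma\in[0,1]$ is non-decreasing in $\sigma$, which gives $0\le g\le1$. If $\pi(i,p)=0$, both utilities in the definition of $f(i,p)$ vanish. Thus $f\le\pi$.

Let $n$ be the quantity chosen at $(1-\sigma)p$. Since $u(i,p)\ge v_i(n)-p(n)$,
$$f_\sigma(i,p)\le p(n)\le r(i,(1-\sigma)p)+\sigma.$$
Average over $\sigma=S$ and use $\mathbb ES=\ln(1/s)/(1/s-1)\le2s\Lambda$.

(b) The function $f_\sigma(i,\cdot)$ is $(2/\sigma)$-Lipschitz in the supremum norm, so $D\le2\delta/s$. Also,
$$f_S(i,p)\ge f_S(i,p')-2\delta/S\ge f(i,p')-2\delta/S,$$
and $f_S(i,p)\ge f(i,p)$. Therefore
$$g(i,p)\ge\mathbb E\,(D-2\delta/S)_+\ge s\int_1^{1/s}(D-2\delta x)_+\,dx\ge s\Big(\frac{D^2}{4\delta}-1\Big).$$
The last step uses $D/(2\delta)\le1/s$ and $D\le1$. ∎

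### A.2 Proof of Lemma 3.2

Let $p$ be non-decreasing, and let $n^-$ denote the first element of the segment containing $n$. Set $\bar p(n)=\xi\lfloor p(n^-)/\xi\rfloor\le p(n)$. Since $v_i(n)\le v_i(n^-)+\xi$, we have $u(i,\bar p)\le u(i,p)+2\xi$.

The claim is trivial if $n_{i,p}=0$, so suppose $n=n_{i,p}>0$. Optimality of $n$ gives $p(n)-p(n^-)\le\xi$, and so $\bar p(n)\ge r(i,p)-2\xi$. Consequently,
$$u(i,(1-s)\bar p)\ge v_i(n)-\bar p(n)+s\bar p(n)\ge u(i,p)+s\,(r(i,p)-2\xi).$$
It follows that $f(i,\bar p)\ge r(i,p)-2\xi-2\xi/s\ge r(i,p)-4/T$. ∎

### A.3 Proof of Lemma 3.3

**Step 1: capping.** In case (a), $p\wedge b=p$. In case (b), we use
$$u(i,(1-\sigma)(p\wedge b))=\max\{u(i,(1-\sigma)p),\,u(i,(1-\sigma)b)\}.$$
The second term vanishes for $0\le\sigma\le s$. Hence $f(i,p\wedge b)=f(i,p)$ and $f(i,b)=0$. Moreover, $f_\sigma(i,p\wedge b)\le f_\sigma(i,p)+f_\sigma(i,b)$ for all $\sigma$, so
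$$g(i,p\wedge b)\le g(i,p)+g(i,b).\tag{2}$$

**Step 2: increments.** Under $p\sim w$, let $M_j=\mathbb E[f(i,p)\mid Z_j^b]$ and $X_j=M_j-M_{j-1}$. Then $M_0=f(i,w)$, $M_J=f(i,p)$ and $\mathbb E_wX_j=0$. Lemma 3.1(b), applied to capped curves with $\delta=2^{1-j}$, gives $|X_j|\le4\cdot2^{-j}/s$.

Let $p,p'\sim w$ share the code $Z_{j-1}^b$ and be conditionally independent given it. Then
$$\mathbb E_wX_j^2\le\mathbb E\,(f(i,p)-M_{j-1})^2=\mathbb E\,(f(i,p')-f(i,p))_+^2\le8\cdot2^{-j}\,V/s.$$
The last inequality is Lemma 3.1(b). In case (b) we also use (2) and the fact that the positive part vanishes unless $\pi(i,p')=1$. This fact supplies the factor $\pi(i,w)$ in front of $g(i,b)$.

**Step 3: change of measure.** Let $\lambda=2^j/\kappa$, so that $\lambda|X_j|\le1$. The Donsker–Varadhan inequality and the bound $e^x\le1+x+x^2$ for $|x|\le1$ give
$$\mathbb E_{w'}X_j\le\frac{\mathrm{KL}(Z_j^b(w')\|Z_j^b(w))}{\lambda}+\lambda\,\mathbb E_wX_j^2\le\kappa2^{-j}\,\mathrm{KL}(Z_j^b(w')\|Z_j^b(w))+\frac V{3J}.$$
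Summing over $j$ proves the lemma. ∎

## B Proof of Theorem 4.1

Take $s=\Lambda^2/\sqrt T$. If $s>1/2$ the theorem is trivial. Let $\mathcal R$ be the set of powers of two in $[s,1]$. Given $\nu$, define the caps $b_1=\mathbf 1$ and
$$b_\rho(n)=\min\{h:\nu(p(n)\le h)\ge\rho\},\qquad\rho\in\mathcal R,\ \rho<1.$$
All of them belong to $\overline{\mathcal P}$.

**Lemma B.1.** *(a) For every $\rho\in\mathcal R$, we have $H(Z_j^{b_\rho}(\nu))\le2^j\rho\ln(eB/\rho)$.*

*(b) If $\rho<1$ and $\pi(i,\nu)\le\rho/2$, then $u(i,(1-s)b_\rho)=0$ and $g(i,b_\rho)\le2g(i,\nu)/\rho$.*

*Proof.* Write $b=b_\rho$. Part (a) is immediate for $\rho=1$, so let $\rho\le1/2$. The coordinate of the code at height $h$ differs from $c_b(h)$ only if $p(n)<h\le b(n)$ at $n=c_b(h)+1$. This has probability less than $\rho$. Each coordinate therefore has entropy at most $\rho\ln(e/\rho)+\rho\ln B$, and there are fewer than $2^j$ coordinates.

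For (b), if $v_i(n)\ge(1-s)b(n)$ held for some $n\ge1$, we would have $\pi(i,\nu)\ge\rho$. Hence $u(i,(1-s)b)=0$.

Now fix $\sigma\ge s$, and let $n$ be the quantity chosen at $(1-\sigma)b$. With $\nu$-probability at least $\rho/2$, both $p(n)\le b(n)$ and $\pi(i,p)=0$. For such $p$ we have $u(i,p)=f(i,p)=0$ and $f_\sigma(i,p)\ge f_\sigma(i,b)$. For all other $p$ we have $f_\sigma(i,p)\ge f(i,p)$. Thus $f_\sigma(i,\nu)-f(i,\nu)\ge\frac\rho2f_\sigma(i,b)$. Average over $\sigma=S$. ∎

*Proof of Theorem 4.1.* Fix a prior and run Algorithm 1. Let $\mathcal F_t$ be the seller's information at the start of round $t$, including the current index $\tau$. Let $\nu_t$ be the current $\nu$, and let $w_t^i$ be the law of $P^\star$ given $\mathcal F_t$ and $i_t=i$.

**Step 1: one round.** For $t\ge2$ and a type $i$, put $a=s+\pi(i,w_t)+\pi(i,\nu_t)$. Let $\rho_t(i)\in\mathcal R$ be the smallest power of two that is at least $2a$, truncated at $1$. Then $\rho_t(i)\le4a$. Type $i$ purchases in round $t$ with probability at least $a/8\ge\rho_t(i)/32$.

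Let $K_t(i)=K^{b}(w_t^i,w_t)$ with $b=b_{\rho_t(i)}$. If $\rho_t(i)=1$, apply Lemma 3.3(a). Otherwise apply Lemma 3.3(b), where Lemma B.1(b) gives $\pi(i,w_t)g(i,b)\le g(i,\nu_t)$. In both cases,
$$f(i,w_t^i)-f(i,w_t)\le\kappa K_t(i)+\tfrac13\big(s+g(i,w_t)+g(i,\nu_t)\big).\tag{3}$$

**Step 2: information.** Fix an epoch $k\geq1$ and one of its codes $Z=Z_j^{b_\rho}$. Given $\mathcal F_t$, the posted curve is independent of $(q,i_t)$. So if type $i$ arrives and purchases, the next posterior is $w_t^i$. The expected decrease in entropy equals the expected relative entropy between successive posteriors. Therefore
$$\mathbb E\big[H(Z(w_t))-H(Z(w_{t+1}))\big]\ge\frac\rho{32}\,\mathbb E\Big[\mathbb 1\{\rho_t(i_t)=\rho\}\,\mathrm{KL}\big(Z(w_t^{i_t})\,\|\,Z(w_t)\big)\Big].$$

The index $\tau$ is drawn independently of $q$ and of the past. Hence $P^\star$ has law $\nu$ given $(\tau,\mathcal F_\tau)$, and this information also determines the map $Z$. Further conditioning cannot increase expected entropy. By Lemma B.1(a), the left sides above therefore sum over the epoch to at most $2^j\rho\ln(eB/\rho)$.

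Multiply by $32\cdot2^{-j}/\rho$ and sum over $j$, $\rho$ and the epochs. Each of these indices has $O(\Lambda)$ values, so
$$\sum_{t\ge2}\mathbb E\,K_t(i_t)=O(\Lambda^4).\tag{4}$$

**Step 3: replay.** Each epoch is at most twice as long as its predecessor. For every function $F\ge0$, it follows that
$$\sum_{t=2}^T\mathbb E\,F(q,\nu_t)\le2\sum_{t=1}^T\mathbb E\,F(q,w_t).\tag{5}$$
Let $\Delta(q,w)=\mathrm{OPT}(q)-\sum_iq_i\bar r(i,w)\ge0$. Given $q$, the type $i_t$ is independent of $\mathcal F_t$. Lemmas 3.1(a) and 3.2 thus give
$$\mathbb E\,\Delta(q,w_t)\le\mathbb E\big[f(i_t,w_t^{i_t})-f(i_t,w_t)-g(i_t,w_t)\big]+2s\Lambda+4/T.$$
Insert (3) and (4), and apply (5) to $F(q,w)=\sum_iq_ig(i,w)$. The terms involving $g$ cancel, apart from $O(1)$ for round 1. Hence
$$\sum_t\mathbb E\,\Delta(q,w_t)=O(\kappa\Lambda^4+s\Lambda T)=O(\Lambda^3\sqrt T).$$
By (5) with $F=\Delta$, the regret averaged over the prior is at most $1+sT+\frac54\sum_t\mathbb E\,\Delta(q,w_t)=O(\Lambda^3\sqrt T)$.

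**Step 4: removing the prior.** The regret of any algorithm is $O(T^2)$-Lipschitz in $q$ with respect to total variation. So it suffices to treat a finite $T^{-2}$-net of distributions. The regret vectors of randomized algorithms on this net form a bounded convex set. By the minimax theorem, the infimum of their largest coordinate equals the largest optimal Bayesian regret over priors on the net. This is $O(\Lambda^3\sqrt T)$. ∎

## C Proof of Theorem 5.1

The code $Z_J^{\mathbf 1}$ determines the curve, so $\Psi$ contains a positive multiple of $-H(w)$. All its other terms are convex. Hence $w_t$ has full support and $\Psi$ is differentiable there. Its Bregman divergence is
$$B_\Psi(w',w)=\frac\kappa\gamma K^{\mathbf 1}(w',w)+\frac1\beta\sum_iB_\phi\big(f(i,w'),f(i,w)\big),$$
where types with $f(i,\cdot)\equiv0$ are omitted.

By first-order optimality, the maximum value in step 1 of Algorithm 2 increases by $\hat f_t(w_{t+1})-B_\Psi(w_{t+1},w_t)$ from round $t$ to round $t+1$. Telescoping gives, for every $\bar p\in\overline{\mathcal P}$,
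$$\sum_t\big(\hat f_t(\bar p)-\hat f_t(w_t)\big)\le\max\Psi-\min\Psi+\sum_tE_t,\tag{6}$$
where $E_t=\hat f_t(w_{t+1})-\hat f_t(w_t)-B_\Psi(w_{t+1},w_t)$.

If $\hat f_t\equiv0$, then $E_t\le0$. Otherwise a purchase occurred. Write $i=i_t$, $\alpha=\alpha_t(i)$ and $x=f(i,w_t)>0$. Since $\alpha\ge\beta+(1-\beta)\pi(i,w_t)$, we have $\alpha\ge\max(\beta,x)$.

**Frequent purchasers: $\alpha\ge\gamma$.** Keep only the first term of $B_\Psi$. Lemma 3.3(a) gives
$$E_t\le\frac1\alpha\Big(f(i,w_{t+1})-f(i,w_t)-\kappa K^{\mathbf 1}(w_{t+1},w_t)\Big)\le\frac{s+g(i,w_t)}\alpha.$$

**Rare purchasers: $\alpha<\gamma$.** Keep only the term of $B_\Psi$ belonging to type $i$. The concave function $y\mapsto(y-x)/\alpha-B_\phi(y,x)/\beta$ is stationary at $y=xe^{\beta/\alpha}\le e\gamma$. Therefore
$$E_t\le\frac x\beta\Big(e^{\beta/\alpha}-1-\frac\beta\alpha\Big)\le\frac{x\beta}{\alpha^2}\le\frac\beta\alpha.$$

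Condition on the past and on $i_t$. A purchase then has probability $\alpha_t(i_t)$, even if the adversary is adaptive. So $\hat f_t$ is unbiased for $f(i_t,\cdot)$, and $E_t$ has expectation at most $\beta+s+g(i_t,w_t)$. By Lemma 3.1(a), the seller's expected revenue is at least $f(i_t,w_t)+g(i_t,w_t)-2s\Lambda-\beta$.

Take expectations in (6) and use Lemma 3.2. The terms involving $g$ cancel, leaving
$$R_T\le\max\Psi-\min\Psi+(2\beta+3s\Lambda)T+4.\tag{7}$$
Finally,
$$\max\Psi-\min\Psi\le\frac{\kappa J\ln B}\gamma+\frac{em\gamma}\beta=O\Big(\frac{\Lambda\sqrt m}s\Big).$$
With $s=m^{1/4}/\sqrt T$, (7) is $O(\Lambda m^{1/4}\sqrt T)$.

For the variant, take $s=1/T$, $\gamma=2$ and $\beta=\sqrt{m/T}$, where again we may assume $\beta\le1/2$. Replace the first term of $\Psi$ by $-H(w)/\ln|\overline{\mathcal P}|$. Only the case of rare purchasers occurs, so (7) still holds, now with $\max\Psi-\min\Psi\le1+2em/\beta$. This gives $O(\sqrt{mT})$. ∎

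## D Proof of Theorem 6.1

### D.1 The market

Fix integers $A\ge2$ and $L\ge1$, and put $h_d=\frac14(4A)^{-d}$.

**Quantities.** A *block* of depth $d\le L$ is a string $y=(a_1,k_1,\dots,a_d,k_d)$ with $a_e\in[2A]$ and $k_e\in[A]$. Blocks of depth $L$ are *leaves*. Each block is an interval of quantities that starts with one quantity $n_y$, its *flag*.

In a leaf, the flag is followed by $2A$ quantities called *items*. In any other block, it is followed by the children $(y,a,k)$, sorted by increasing $a$ and then by **decreasing** $k$. The root $\emptyset$ is the interval $[N-1]$.

**Thresholds.** Each quantity has a threshold. Put $l_\emptyset=1/4$. The root's flag has threshold $1/4$, and quantity $N$ has threshold $1$. For a child $c=(y,a,k)$ of depth $d$, put
$$l_c=l_y+(A+a-1)h_d,\qquad\theta_c=l_c+(A-k)h_{d+1},$$
and give its flag the threshold $\theta_c$. The $a$-th item of a leaf $y$ has threshold $l_y+(A+a-1)h_{L+1}$.

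For a block $y$ of depth $d$, the flag's threshold is below $l_y+h_d/4$. The intervals $[l_c,l_c+h_{d+1})$ of its children, or the thresholds of its items, lie in $[l_y+h_d/4,\,l_y+3h_d/4)$. All thresholds inside the root lie in $[1/4,1/2]$.

**Phases.** For each $d\le L$ and each $(k_1,\dots,k_{d-1})$, draw an independent uniform injection $\psi_{k_1\dots k_{d-1}}:[A]\to[2A]$. A block is *marked* if $a_e=\psi_{k_1\dots k_{e-1}}(k_e)$ for all its digits $a_e$.

The phases are the strings $(k_1,\dots,k_L)\in[A]^L$ in lexicographic order. Each lasts $T_0=\lfloor T/A^L\rfloor$ rounds. In a given phase, a block is *current* if its $k$-digits agree with the phase. It is *live* if, in addition,
$$a_e\notin D_e:=\{\psi_{k_1\dots k_{e-1}}(k):k<k_e\}\quad\text{for all its digits }a_e.$$
There are between $A^L$ and $(2A)^L$ live leaves. Exactly one of them, $y^\star$, is marked. The sets $D_e$ of this and earlier phases do not involve any of the values $\psi_{k_1\dots k_{e-1}}(k_e)$. Given these sets, $y^\star$ is therefore uniform among the live leaves.

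**Types.** A list of *options* $(n_j,x_j)$ defines the valuation $v(n)=\max\{x_j:n_j\le n\}$, with $\max\emptyset=0$. Under a non-decreasing curve, such a buyer pays $p(n_j)$ for an option maximizing $x_j-p(n_j)$ if this maximum is non-negative. Otherwise she pays nothing. Set
$$\mu_d=\frac{3^{1-d}h_{d+1}}8,\qquad\mu=\frac{\mu_L}{24A}=\frac{(12A)^{-L}}{1024A^2}.$$
The *base distribution* of a phase has the following types.

- Attached to each live block of depth $d-1<L$ is a *selector* of mass $\mu_d$. Her options are $(n_c,\theta_c)$ for all $2A$ current children $c$.
- Attached to the same block is one *guard* for each current child $c$, of mass $\mu_d\theta_c/(1-\theta_c)$. Her options are $(n_c,x_c)$ and $(N,1)$. Here $x_c=l_c+h_d$ if $c$ is live, and $x_c=\theta_c+h_{d+1}$ otherwise.
- Attached to each live leaf, for each item $n$ with threshold $\theta$, is a *probe* of mass $\mu$ with the single option $(n,\theta)$. There is also a *guard* of mass $\mu\theta/(1-\theta)$ with options $(n,\theta+h_{L+1})$ and $(N,1)$.
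- The *low type* has the single option $(1,1/4)$ and mass $1/4$. The *top type* has the single option $(N,1)$ and the remaining mass.

Let $M_d$ be the total mass of selectors and probes attached to a live block of depth $d$ or to its descendants. We have $M_L=2A\mu$, $M_{d-1}\le\mu_d+2AM_d$ and $\mu_{d+1}=\mu_d/(12A)$. By induction,
$$M_d\le\mu_d/12,\qquad M_{d-1}\le A\mu_d\qquad(1\le d\le L).\tag{8}$$
Selectors, probes and guards thus have total mass at most $(2A+1)A\mu_1<1/4$, and the top type has mass at least $1/2$.

Over all phases and injections, each non-root block accounts for at most two guards and one selector, and each leaf for $4A$ further types. Both the number of types and $N$ are therefore at most $8A(2A^2)^L$. We add unused types to reach exactly $m$.

Let $V_0$ be $1/16$ plus the total mass of the guards and the top type. A curve *visits* a live leaf if some probe of that leaf would purchase. A curve, or a round in which it is posted, is *costly* if it visits at least two live leaves.

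**Lemma D.1.** *Under the base distribution, every curve earns at most $V_0$, and every costly curve earns at most $V_0-4A\mu$.*

*Proof.* Let $p$ be non-decreasing and put $z=1-p(N)$. The *contribution* of a selector or probe is her mass times her payment. That of a guard is her mass times (payment $-1$), and is never positive. Let $X(y)$ be the total contribution of the types attached to a live block $y$ or its descendants. The revenue is at most
$$V_0-z/2+X(\emptyset)-\tfrac1{16}\mathbb 1\{p(1)=0\}.\tag{9}$$

Call a live block $y$ of depth $d\ge1$ *open* if $p(n_y)\le l_y+3h_d/4$. By monotonicity, all non-root ancestors of an open block are open. If $y$ is not open, every price in $y$ exceeds every threshold in $y$, so $X(y)\le0$.

Let $y$ be live of depth $d-1<L$, with $o$ open children. We claim that if $z<h_d/4$, then
$$X(y)\le\mu_d\mathbb 1\{z\ge h_{d+1}\}-\frac{\mu_d}6(o-1)_++\sum_{c\text{ open}}X(c).\tag{10}$$
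The guard of an open child has utility at least $h_d/4>z$ at the flag. She pays at most $1/2$ and has mass at least $\mu_d/3$, so she contributes at most $-\mu_d/6$. The selector contributes at most $\mu_d$. This proves (10) when $z\ge h_{d+1}$ or the selector pays nothing. In the remaining case, $z<h_{d+1}$ and the selector pays $p(n_c)\le\theta_c$ for some current child $c$. The guard of $c$ then has utility at least $h_{d+1}>z$ at the flag, so she also pays $p(n_c)$. These two contributions sum to at most zero, which proves (10).

**Case 1: $z<h_{L+1}$.** By the same cancellation, each probe and her guard together contribute at most zero. By (10) and induction, $X(y)\le0$ for every live $y$. So the revenue is at most $V_0$.

Now let $p$ be costly. If $p(1)=0$, then (9) shows a loss of $1/16\ge4A\mu$. If $p(1)>0$, a probe purchases only when her item is priced at most at its threshold, so two leaves are open. Apply (10) at their last common ancestor and at each block above it. This gives $X(\emptyset)\le-\mu_L/6=-4A\mu$.

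**Case 2: $z\ge h_{L+1}$.** Let $d\ge1$ be minimal with $z\ge h_{d+1}$, and let $y$ be live of depth $d-1$. If $z\ge h_d/4$, then (8) gives $X(y)\le A\mu_d\le z/8$. Otherwise (8) and (10) give $X(y)\le\frac{13}{12}\mu_d\le z/4$.

At smaller depths, (10) applies with the indicator equal to zero. By (8), the penalty for each open child after the first exceeds that child's contribution. So the bound $z/4$ passes up to the root. By (9), the revenue is at most $V_0-z/4\le V_0-4A\mu$. ∎

**Lemma D.2.** *Choose any set of items in each marked leaf. There is one curve $p^\star$, with $p^\star(N)=1$, that earns $V_0$ under the base distribution of every phase. In each phase, the probes of the chosen items of $y^\star$ pay their thresholds, and all other probes pay nothing.*

*Proof.* Mark the chosen items, the flags of the marked blocks (including the root), and $N$. Let $p^\star(n)$ be the threshold of the first marked quantity at or after $n$. Marked siblings have distinct $a$-digits, so thresholds increase along the marked quantities and $p^\star$ is non-decreasing. By induction on $d$, the first marked quantity after a marked block $y$ of depth $d$ has threshold at least $l_y+h_d$.

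Fix a phase. The low and top types pay $1/4$ and $1$. Consider a current child $c=(y,a,k_d)$ of a marked current block $y$. There are three cases.

- If $c$ is marked, then $p^\star(n_c)=\theta_c$, and its guard pays $\theta_c$.
- If $c$ is not live, the next marked quantity is the flag of $(y,a,k)$ for some $k<k_d$. So $p^\star(n_c)\ge\theta_c+h_{d+1}$. By the tie-breaking rule, the guard buys $N$ and pays $1$.
- If $c$ is live and unmarked, any marked sibling with the same $a$-digit lies to its left. All prices in $c$ are then at least $l_c+h_d$. The guard of $c$ and all guards attached inside $c$ pay $1$. The selectors and probes inside $c$ pay nothing.

Thus the selector of $y$ pays the threshold of the marked child, and her contribution cancels that of its guard exactly. In $y^\star$, each chosen item is priced at its threshold, and its probe and guard cancel in the same way. Every other item is priced at least $h_{L+1}$ above its threshold, so its probe pays nothing and its guard pays $1$. Hence $X(\emptyset)=0$ and the revenue is $V_0$. ∎

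We group the probes of each leaf into $A$ pairs. Both adversaries perturb the base distribution by moving mass within pairs. *The seller's feedback does not depend on the perturbation of a leaf that his curve does not visit.* Rounds left over after the last phase use the top type, so their regret against $p^\star$ is non-negative.

### D.2 Proof of part (a)

Take $A=\lceil e^{\sqrt{\ln m}}\rceil$, and let $L$ be maximal with $8A(2A^2)^L\le m$. Then $L\le\sqrt{\ln m}$, and $F=A^L$ satisfies $\sqrt m\,e^{-O(\sqrt{\ln m})}\le F\le\sqrt m$. Since $(2A)^{2L}F^2/\mu\le m^{5/2+o(1)}$ and $T\ge m^3$, we have $T_0\ge(2A)^{2L}F/\mu$ for large $m$. Put
$$\eta=10^{-3}\sqrt{F/(\mu T_0)}\le(2A)^{-L}.$$

**The adversary.** Give each leaf an independent uniform sign $\epsilon_y$. In a phase with $Q$ live leaves, let $\tau=\lceil8T_0/Q\rceil\le16T_0/Q$. The first pair of each live leaf $y$ has masses $\mu(1\pm\eta\epsilon_y)$ until $y$ has been visited $\tau$ times. After that, $y$ is *exhausted* and both masses return to $\mu$. Define $p^\star$ by choosing, in each marked leaf, the item of the initially heavier probe.

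Fix a phase, and let $\bar C$ be its expected number of costly rounds. By Lemmas D.1 and D.2, the base distribution contributes at least $4A\mu\bar C$ to the regret against $p^\star$. It remains to compare the gains from the perturbation.

**The gain of $p^\star$.** The expected number of visits is at most $T_0+Q\bar C$. The history through this phase depends on the injections only through the sets $D_e$ used so far. Given these sets and this history, $y^\star$ is therefore still uniform. It is exhausted with probability at most $1/8+\bar C/\tau$.

The curve $p^\star$ never loses from the perturbation, and it gains at least $\mu\eta/4$ per round while $y^\star$ is not exhausted. Its expected gain is at least
$$\tfrac14\mu\eta T_0\big(\tfrac78-\bar C/\tau\big).$$

**The gain of the seller.** For a live leaf $y$, let $Y_y$ be the difference between the payments that its first two probes would make, summed over the first $\tau$ visits to $y$ (or all visits, if there are fewer). Then $|Y_y|\le\tau/2$, and $Y_y$ is a function of the posted curves. The seller's expected gain is $\mu\eta\,\mathbb E\sum_y\epsilon_yY_y$.

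Condition on the injections and the other signs, and compare the laws of the seller's history under $\epsilon_y=\pm1$. Only the first $\tau$ visits to $y$ contribute to their relative entropy. Each contributes at most $2\mu\eta\ln\frac{1+\eta}{1-\eta}\le6\mu\eta^2$. By Pinsker's inequality, the total variation distance is at most $\sqrt{3\mu\eta^2\tau}<1/128$. Hence $\mathbb E[\epsilon_yY_y]\le\tau/256$, and the seller gains at most $\mu\eta T_0/16$.

**Conclusion.** Since $\eta T_0/\tau\le\eta Q/8\le1$, the expected regret of the phase is at least
$$4A\mu\bar C+\tfrac14\mu\eta T_0\big(\tfrac78-\bar C/\tau\big)-\tfrac1{16}\mu\eta T_0\ge\tfrac18\mu\eta T_0.$$
Summing over the $F$ phases gives
$$\Omega\big(F\sqrt{\mu T}\big)=\Omega\big(A^{-1}12^{-L/2}\sqrt{FT}\big)\ge m^{1/4}e^{-O(\sqrt{\ln m})}\sqrt T.$$
Some fixed choice of the injections and signs achieves at least this average. That choice fixes both the adversary and $p^\star$, as (1) requires. ∎

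### D.3 Proof of part (b)

Take $L=1$ and $A=\lfloor(m/16)^{1/3}\rfloor$, so that $\mu=\Theta(A^{-3})$. Put
$$\tau=\lceil16T_0/A\rceil,\qquad n_0=\lceil4\mu\tau\rceil,\qquad\eta=\frac1{2\sqrt{n_0}},\qquad\ell=2\lceil\log_2A\rceil.$$
Since $T\ge m^3$, we have $\mu\tau=\Omega(A^4)$. For large $m$, therefore, $\eta\le1/A$ and $\tau\le T_0/2$.

**Two laws with matching moments.** Let $G\sim\mathrm{Bin}(\ell,1/2)$, and consider the two laws of $\zeta=2G/\ell-1$ conditioned on the parity of $G$. Both are symmetric. The expectations of a function $\varphi(G)$ under the two parities differ by $2^{1-\ell}\sum_j(-1)^j\binom\ell j\varphi(j)$. This is a multiple of an $\ell$-th finite difference, so the moments of order less than $\ell$ agree.

The second difference of $\varphi(j)=|2j/\ell-1|$ equals $4/\ell$ at the center and vanishes elsewhere. The two values of $\mathbb E|\zeta|$ thus differ by
$$\chi=2^{1-\ell}\cdot\frac4\ell\binom{\ell-2}{\ell/2-1}\ge\ell^{-3/2}.$$
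Call the law with the larger value $\mathcal Q_1$ and the other $\mathcal Q_0$.

**The adversary.** In each phase, draw an independent $\zeta$ for every pair of every live leaf. Use $\mathcal Q_1$ in $y^\star$ and $\mathcal Q_0$ elsewhere. A pair with thresholds $\theta,\theta'$ has masses $\mu(1\pm\eta\lambda\zeta)$ throughout the phase, where $\lambda=1/(2\theta+2\theta')\le1$. The resulting sequence of types does not depend on the seller.

Let $U_y$ be the sum of $\lambda\big(\theta\,\zeta_++\theta'(-\zeta)_+\big)$ over the pairs of $y$. A curve gains at most $\mu\eta U_y$ per round from the perturbation of $y$, and gains nothing if it does not visit $y$. Define $p^\star$ by choosing the item of the heavier probe in each pair of each marked leaf. It gains exactly $\mu\eta U_{y^\star}$.

Each summand of $U_y$ lies in $[0,1/2]$ and has mean $\mathbb E|\zeta|/4$. Given the injection, the mean of $U_{y^\star}$ therefore exceeds the common mean of the other $U_y$ by $A\chi/4$. Let $W$ be the largest absolute deviation of any $U_y$ from its conditional mean. Hoeffding's inequality gives $\mathbb EW=O(\sqrt{A\ln A})=o(A\chi)$.

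**The seller rarely finds $y^\star$.** Condition on all earlier phases, including their marked leaves. Let $\mathcal E_y$ be the event that $y$ receives a $\tau$-th visit and that fewer than $\tau/2$ rounds of the phase, up to and including that visit, are costly. On $\mathcal E_y$, at least $\tau/2$ rounds visit only $y$. Hence at most $2T_0/\tau\le A/8$ of these events occur.

Let $\mathbb P_0$ be the law in which all leaves use $\mathcal Q_0$, and let $\mathbb P_y$ be the law given $y^\star=y$. The average of $\mathbb P_0(\mathcal E_y)$ over live leaves is at most $1/8$.

To compare $\mathbb P_y$ with $\mathbb P_0$, first draw each arrival with the two members of every pair of $y$ merged. When such a pair is drawn in a round that visits $y$, select its member by reading the next sign from a tape belonging to that pair. Given $\zeta$, the signs on this tape are independent with mean $\eta\lambda\zeta$. The two laws differ only in these $A$ tapes, and $\mathcal E_y$ depends on the tapes only through the entries read in the first $\tau$ visits.

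The number of such entries on one tape is dominated by $\mathrm{Bin}(\tau,2\mu)$. It exceeds $n_0$ with probability at most $e^{-2\mu\tau/3}$. The first $n_0$ entries have density $\mathbb E\prod_{j\le n_0}(1+\eta\lambda\zeta x_j)$ with respect to uniform signs $x$. By Parseval's identity, the squared $L^2$ distance between the two densities is at most
$$\sum_{j\ge\ell}\binom{n_0}j\eta^{2j}\le\sum_{j\ge\ell}\frac{4^{-j}}{j!}\le4^{-\ell}.$$
Their total variation distance is thus at most $2^{-\ell}\le A^{-2}$. It follows that
$$\mathbb P_y(\mathcal E_y)\le\mathbb P_0(\mathcal E_y)+Ae^{-2\mu\tau/3}+1/A.$$
For large $m$, this gives $\mathbb P(\mathcal E_{y^\star})\le1/4$.

**Conclusion.** Consider the expected regret of a round against $p^\star$, given the posted curve and the perturbation, and add $2\mu\eta W$ to it. By Lemmas D.1 and D.2, the result is:

- at least $4A\mu-\mu\eta A^2\ge3A\mu$ in a costly round;
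- at least $\mu\eta A\chi/4$ in any round that does not visit $y^\star$;
- non-negative in every round.

Outside $\mathcal E_{y^\star}$, either at least $\tau/2$ rounds are costly or at least $T_0/2$ rounds do not visit $y^\star$. In both cases these quantities sum to at least $\mu\eta A\chi T_0/8$. The expected regret of the phase is therefore at least
$$\mu\eta T_0\big(\tfrac3{32}A\chi-2\,\mathbb EW\big)=\Omega(\mu\eta A\chi T_0).$$
We have $\eta=\Theta(A/\sqrt{\mu T})$. Summing over the $A$ phases gives
$$\Omega\big(A^2\chi\sqrt{\mu T}\big)=\Omega\big(\chi\sqrt{AT}\big)=\Omega\big(m^{1/6}(\ln m)^{-3/2}\sqrt T\big).$$
By averaging, some fixed sequence of types forces this regret. ∎

### D.4 The standard stochastic lower bound

For completeness, take $N=1$ and two types with values $1/2$ and $1$. Let the second have probability $1/2\pm\epsilon$, where $\epsilon=1/(8\sqrt T)$. Under the plus sign, any price at most $1/2$ loses at least $\epsilon$. Under the minus sign, any higher price does. By Pinsker's inequality, the two laws of the type sequence are within total variation distance $1/2$. So one of them forces regret at least $\epsilon T/4=\Omega(\sqrt T)$. ∎
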